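# Two Identities Suffice for Exclusivity Attacks on Shared Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that pool their data to fit a regression are exposed to exclusivity attacks. One firm distorts its reports so that the published model is wrong, while it can still compute the right one. Gafni and Tennenholtz showed that, under continuous communication, an attacker with $d+2$ identities can do this on every input, where $d$ is the number of features. They also ruled out attacks of the same form with at most $d-2$ identities.

We determine the exact number of identities needed, over all strategies. It is one for $d=1$ and two for every $d\ge 2$. With two identities, the attacker can make the published model wrong by any prescribed margin. With one identity and $d\ge2$, we give a tight bound on how often it can mislead the others after they contribute data.

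## 1 The Work in Context

### 1.1 Regression over Shared Data

A firm that shares data with its competitors wants the best model that the pooled data allows. Subject to that, it prefers that the competitors get a worse one. These are the preferences of *non-cooperative computation* (NCC), introduced by Shoham and Tennenholtz [9] and applied to one-shot data analysis by Kantarcioglu and Jiang [7].

Gafni and Tennenholtz [5] extended the framework to long-term interaction. In their continuous protocol, data arrives over time, firms report it to a ledger, and the ledger publishes a new model after each report. A firm with $\ell$ identities can report $\ell$ times in a row. An algorithm is $\ell$-NCC-vulnerable\* if such a firm can leave the others with a wrong model on every input, while always being able to infer the correct one.

### 1.2 Sybil Identities and the Dimension

The main result of [5] on regression is that linear regression in $d$ features ($d$-LR) is $(d+2)$-NCC-vulnerable\* [5, Theorem 3]. Its *triangulation attack* spends $d+1$ reports on learning the entire Gram matrix of the other firms' data, and one more on misleading them. A companion result excludes triangulation attacks when $\ell\le d-2$ [5, Theorem 4]. Together these suggest that a model with many features is protected from a firm with few identities.

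However, the attacker does not need the Gram matrix. It only needs to undo its own lies, and it can tell all of them at the same feature vector.

**Example 1.** Let the true data have Gram matrix $G$ and least squares estimator $\beta^*$, both unknown to the attacker. Suppose the ledger holds the true data and one fabricated point $(x,y_1)$. By the normal equations, the published model $\rho$ satisfies
$$\rho=\beta^*+a\,G^{-1}x,\qquad a=y_1-x^T\rho .$$
After a second fabricated point $(x,y_2)$, the published model $\rho'$ satisfies
$$\rho'=\beta^*+a'\,G^{-1}x,\qquad a'=y_1+y_2-2x^T\rho' .$$
The attacker can compute $a$ and $a'$. If they differ, it obtains $\beta^*=(a'\rho-a\rho')/(a'-a)$, whatever the dimension.

This leads to an attack with two identities: one forwards the attacker's real data and the other probes. The harder question is whether a single report can do both jobs.

### 1.3 Our Results

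**Theorem 1.** *Let $d,\ell\ge1$. In the continuous communication protocol, $d$-LR is $\ell$-NCC-vulnerable\* if and only if $\ell\ge2$ or $d=1$.*

The theorem follows from three more detailed results.

- **Two identities suffice in every dimension** (Theorem 2). The attacker chooses a feature vector $x$ and a margin $\Gamma$. Every run then ends with a published prediction at $x$ that is off by at least $\Gamma$.

- **One identity suffices for $d=1$** (Theorem 3). It also suffices in every dimension if the attacker's own data arrives one point at a time.

- **One identity does not suffice for $d\ge2$** (Theorem 4). This holds for all strategies, with no restriction on their form. An attacker that receives $N$ real points and always infers the true model can leave a wrong model after at most $\max\{N-1,0\}$ of the other firms' updates. This bound is attained.

| | Gafni and Tennenholtz [5] | This work |
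|---|---|---|
| $d=1$ | Yes for $\ell\ge3$ | Yes for every $\ell\ge1$ |
| $d\ge2$ | Yes for $\ell\ge d+2$; no triangulation attack for $\ell\le d-2$ | Yes for $\ell\ge2$; no for $\ell=1$ |

*Table 1. Is $d$-LR $\ell$-NCC-vulnerable\* under continuous communication?*

Our attacks lie outside the triangulation template, so they do not conflict with [5, Theorem 4]. The introduction and Table 1 of [5] state that lower bound without the restriction to triangulation attacks. Theorem 2 shows that this unrestricted statement fails for every $d\ge4$.

Appendix A discusses related work and the origins of the ideas we use.

## 2 Model and Vulnerability Notions

We use the model of [5]. Let $p=d+1$, let $e_1$ be the first unit vector of $\mathbb R^p$, and let $\mathcal X=\{x\in\mathbb R^p: e_1^Tx=1\}$. The first coordinate accounts for the intercept. A *point* is a pair $(x,y)\in\mathcal X\times\mathbb R$, and $\beta\in\mathbb R^p$ *fits* it if $x^T\beta=y$. An *update* is a finite nonempty multiset of points.

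**Definition 1.** For a finite multiset $S$ of points, let
$$A_S=\sum_{(x,y)\in S}xx^T,\qquad g_S(\beta)=\sum_{(x,y)\in S}(x^T\beta-y)\,x .$$
The algorithm $d$-LR outputs the unique zero of $g_S$ if $A_S$ is invertible, and Null otherwise.

There are $n\ge2$ agents. A *nature-input* $\mathcal I$ is a nonempty finite sequence of elements $\langle i,U\rangle$, each consisting of an agent and an update. As in [5], we exclude rank-deficient data by assuming that the features of the first update span $\mathbb R^p$.

> **Protocol 1: Continuous communication [5].** For each element $\langle i,U\rangle$ of $\mathcal I$ in turn:
>
> 1. Nature privately gives $U$ to agent $i$ as a *factual update*.
> 2. The agents are polled in the order $1,\dots,n$, repeatedly, until nobody sends anything for a full pass.
> 3. A polled agent may privately send a *ledger update*, unless the last $\ell$ updates (factual or ledger) are all its own ledger updates.
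> 4. After each ledger update, the ledger broadcasts the output of $d$-LR on all the points it has received.

The *observed history* $O_j$ of agent $j$ lists, in order, its factual updates, its ledger updates and all broadcast outputs. A *strategy* maps each observed history to an update or to silence. The strategy $truth_j$ forwards $U$ if the history ends with a factual update $U$, and is silent otherwise.

We write $R_{\mathcal I,s_j}$ for the run in which $j$ plays $s_j$ and everyone else is truthful.

**Definition 2** ([5]). $d$-LR is *$\ell$-NCC-vulnerable\** if some agent $j$ has a strategy $s_j$ satisfying the following conditions.

- **(i\*)** For every $\mathcal I$, the last outputs of $R_{\mathcal I,s_j}$ and $R_{\mathcal I,truth_j}$ differ.
- **(ii)** For all $\mathcal I,\mathcal I'$, if $O_j(R_{\mathcal I,s_j})=O_j(R_{\mathcal I',s_j})$, then $O_j(R_{\mathcal I,truth_j})=O_j(R_{\mathcal I',truth_j})$.

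A *phase* is the part of a run that handles one element $\langle i,U\rangle$. The phase is *own* if $i=j$ and *foreign* otherwise. A strategy is *orderly* if, in every foreign phase, the recipient forwards its update before $j$ sends anything. Under an orderly strategy, $j$ sends at most $\ell$ updates in each phase.

The *true output* $\beta^*$ at a given moment is the output of $d$-LR on all factual updates issued so far. An output is *wrong* if it differs from $\beta^*$.

**Lemma 1.**

*(a) A strategy satisfying (ii) is orderly. Under it, two nature-inputs with the same observed history have the same final true output.*

*(b) Consider a rule that prescribes at most $\ell$ updates per phase, to be sent once $j$ has seen its own factual update or the output triggered by a foreign one. Such a rule defines an orderly strategy. The strategy satisfies (ii) if $j$ can compute $\beta^*$ at the end of every phase.*

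The proof is in Appendix B.

We use the following notation at any moment when all foreign updates so far have been forwarded. Let $S$ be the multiset of all factual points so far, and let $S'$ be the content of the ledger. Put
$$G=A_S,\quad g=g_S,\qquad H=A_{S'},\quad h=g_{S'},\qquad E=H-G,\quad \Delta=h-g .$$
Thus $g(\beta)=G(\beta-\beta^*)$, and the current output $\rho$ satisfies $h(\rho)=0$. Hence
$$G(\rho-\beta^*)=g(\rho)=-\Delta(\rho).\tag{1}$$

The *discrepancy* $\Delta$ is an affine map with linear part $E$. Foreign updates cancel in it, so it depends only on what $j$ has received and sent. In particular, $j$ knows $\Delta$. The entry $E_{11}$ is the number of points $j$ has sent minus the number it has received.

## 3 Linear Regression with Two Identities

### 3.1 Anchored Runs

**Definition 3.** A run is currently *anchored* at $x\in\mathcal X$ if $H$ is invertible and
$$\Delta(\beta)=(k\,x^T\beta-Y)\,x$$
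for some integer $k$ and real $Y$. In that case we write
$$u=G^{-1}x,\qquad \gamma=x^Tu>0,\qquad a=Y-k\,x^T\rho ,$$
where $\rho$ is the current output. Let $\sigma=1$ if $a\ge0$ and $\sigma=-1$ otherwise. A *push of strength* $\theta>0$ is the update consisting of the single point $(x,\;x^T\rho+\sigma\theta)$.

For example, the run is anchored if $j$ has forwarded all its factual data and has added $k\ge 0$ points with features $x$ and labels summing to $Y$. Agent $j$ knows $k$, $Y$ and $a$, so it can always perform a push. In an anchored run, (1) reads
$$\rho=\beta^*+a\,u .\tag{2}$$

**Lemma 2.** *Suppose the run is anchored at $x$ with parameters $k,Y$, and $j$ pushes with strength $\theta$. Then the run stays anchored, and $j$ can compute $\beta^*$, $u$ and $\gamma$. The new output $\rho'$ satisfies*
$$|x^T(\rho'-\beta^*)|\ \ge\ \frac{\theta}{k+1+1/\gamma}\ >\ 0 .$$

*Proof.* Let $y=x^T\rho+\sigma\theta$. After the push, the run is anchored with parameters $k+1$ and $Y+y$, while $G$ and $\beta^*$ are unchanged. By (2),
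$$\rho'=\beta^*+a'u,\qquad a'=Y+y-(k+1)\,x^T\rho' .$$
Therefore
$$a'-a=\sigma\theta-(k+1)\,x^T(\rho'-\rho)=\sigma\theta-(k+1)(a'-a)\gamma .$$
The new ledger matrix $G+(k+1)xx^T$ is positive definite. Evaluating its quadratic form at $u$ gives $1+(k+1)\gamma>0$. So
$$a'-a=\frac{\sigma\theta}{1+(k+1)\gamma}\ne0 .$$
Agent $j$ knows $a,a',\rho,\rho'$, and computes $u=(\rho'-\rho)/(a'-a)$, $\gamma=x^Tu$ and $\beta^*=\rho-au$.

By the choice of $\sigma$, we have $|a'|=|a|+|a'-a|$. Hence $|x^T(\rho'-\beta^*)|=|a'|\gamma\ge|a'-a|\gamma$, which is the stated bound. ∎

### 3.2 Anchor Attacks and Vulnerability\*

> **Strategy Template 1: The anchor attack.**
> *Parameters:* an anchor $x\in\mathcal X$ and a margin $\Gamma>0$. At each step, $k$ is the number of points fabricated so far.
>
> *In a foreign phase:*
> 1. Push with strength $1$, and compute $\gamma$.
> 2. Push with strength $\Gamma(k+1+1/\gamma)$.
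>
> *In an own phase with factual update $F$:*
> 1. Send $F$.
> 2. Push with strength $\Gamma(k+1+1/\underline\gamma)$. In the first phase, $\underline\gamma=x^TA_F^{-1}x$. In later phases, $\underline\gamma=\gamma^2/(\gamma+u^TA_Fu)$, with $u$ and $\gamma$ taken from the previous phase.

**Theorem 2.** *For every $d$, every agent $j$, every $x\in\mathcal X$ and every $\Gamma>0$, the anchor attack satisfies (ii). Every phase ends with an output $\rho$ such that $|x^T(\rho-\beta^*)|\ge\Gamma$. In particular, $d$-LR is $\ell$-NCC-vulnerable\* for all $\ell\ge2$.*

*Proof.* Before each push, the ledger consists of all the factual data and $k$ points with features $x$. So the run is anchored at $x$.

**Condition (ii).** Every phase ends with a push. By Lemma 2, $j$ then knows $\beta^*$, $u$ and $\gamma$. Hence all the strengths in the template can be computed, and Lemma 1(b) gives (ii).

**The margin and condition (i\*).** Lemma 2 gives the margin directly in a foreign phase. It also does so in a first phase that is own, where $G=A_F$.

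Consider a later own phase. Let $G,u,\gamma$ be the values from the previous phase, and let $G'=G+A_F$ and $\gamma'=x^TG'^{-1}x$. By the Cauchy–Schwarz inequality,
$$\gamma^2=(x^Tu)^2\le (x^TG'^{-1}x)(u^TG'u)=\gamma'\,(\gamma+u^TA_Fu).$$
So $\underline\gamma\le\gamma'$, and the push has strength at least $\Gamma(k+1+1/\gamma')$. Lemma 2 again gives the margin, which implies (i\*). ∎

## 4 Linear Regression with a Single Identity

Throughout this section, $\ell=1$. By Lemma 2, one push is enough in a foreign phase of an anchored run. The difficulty lies in own phases, where a single output has to reveal the effects of both the new data and the old lies.

### 4.1 Merged Anchor Attacks

The two steps of an own phase can be merged when the new features and the anchor span at most a plane.

**Theorem 3.** *$1$-LR is $1$-NCC-vulnerable\*. For every $d$, the same holds for $d$-LR if nature-inputs are restricted to those in which each factual update of $j$ is a single point.*

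*Proof.* Fix $x\in\mathcal X$. We maintain the following invariant at the end of each phase:

- the ledger consists of all the factual data and $k\ge1$ points with features $x$;
- $j$ knows $\beta^*$ and $u$;
- the output is wrong.

By Lemma 1(b), this gives (i\*) and (ii).

In a foreign phase, $j$ pushes with strength $1$, and Lemma 2 gives the invariant. If the first phase is own, with update $F$, then $j$ knows all the data. It sends $F\uplus\{(x,x^T\beta^*+1)\}$. The ledger is then the same as after forwarding $F$ and pushing, so the invariant holds.

Now consider a later own phase, with update $F=\{(z_i,y_i)\}_i$. Write $G,\beta,u,\gamma,k,Y$ for the values before the phase, where $\beta$ is the true output. Write $G'=G+A_F,\ \beta',\ u',\ \gamma'$ for the values after it. Since $G'\succeq G$, we have $\gamma'\le\gamma$. Agent $j$ can compute
$$\epsilon_i=y_i-z_i^T\beta,\qquad f=\sum_i\epsilon_iz_i,\qquad q=x+A_Fu ,$$
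and these satisfy
$$G'(\beta'-\beta)=f,\qquad G'u=q.\tag{3}$$

**Choice of the update.** The vectors $x,q,f$ lie in the span of $x$ and the $z_i$. Under either hypothesis of the theorem, this span has dimension at most $2$. So if $q\notin\mathbb Rx$, we can write $f=cx+c'q$. If $q\in\mathbb Rx$, put $c=0$.

By (3) and the Cauchy–Schwarz inequality,
$$x^T(\beta'-\beta)=\sum_i\epsilon_i\,z_i^Tu'\le\|\epsilon\|\sqrt{u'^TA_Fu'}\le\|\epsilon\|\sqrt{u'^TG'u'}=\|\epsilon\|\sqrt{\gamma'} .$$
Thus $B=x^T\beta+\|\epsilon\|\sqrt\gamma$ is an upper bound on $x^T\beta'$ that $j$ can compute. Agent $j$ sends $F\uplus\{(x,y)\}$, where $y$ is defined by
$$Y+y-(k+1)B=(|c|+1)\bigl(1+(k+1)\gamma\bigr).$$

**The output is wrong.** By (2), the new output is $\rho'=\beta'+a'u'$, where $a'=Y+y-(k+1)x^T\rho'$ is known to $j$. Substituting for $\rho'$ gives
$$a'\bigl(1+(k+1)\gamma'\bigr)=Y+y-(k+1)\,x^T\beta'\ \ge\ (|c|+1)\bigl(1+(k+1)\gamma\bigr).$$
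Hence $a'\ge|c|+1$, and in particular $\rho'\neq\beta'$.

**Inference.** If $q=\lambda x$, then (3) gives $\lambda\neq0$ and $u'=u/\lambda$. Otherwise (3) gives $\beta'-\beta=cu'+c'u$. Since $a'+c\ge1$, we get
$$u'=\frac{\rho'-\beta-c'u}{a'+c}.$$
In both cases $j$ obtains $u'$, and then $\beta'=\rho'-a'u'$. ∎

### 4.2 No Vulnerability\* with Two or More Features

We now show that for $d\ge2$ no strategy succeeds. The proof adds only a two-point update to the attacker's data. So the single-point restriction in Theorem 3 cannot be relaxed even to two points.

**Theorem 4.** *Let $d\ge2$ and $\ell=1$, and let $s_j$ satisfy (ii). Consider a nature-input whose first phase is foreign and in which $j$ receives $N$ points in total. Then at most $\max\{N-1,0\}$ foreign phases end with a wrong output. In particular, $d$-LR is not $1$-NCC-vulnerable\*.*

*For every $N$, the bound is attained by some such strategy and nature-input.*

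We prove the theorem through four claims. The first two describe what inference requires. The third shows that the discrepancy must always have one of two forms. The fourth excludes the form that an anchor attack produces.

Fix $d\ge2$ and a strategy $s_j$ satisfying (ii). By Lemma 1(a) it is orderly. All nature-inputs below begin with a foreign phase, so $G$ and $H$ are positive definite. Unless stated otherwise, $G,H,E,g,h,\Delta,\beta^*$ refer to the end of the run.

Let $D$ be the last foreign update of a nature-input. The *recent outputs* are the output $\rho_0$ triggered by $D$ and all later outputs. For a set $P$ of outputs, $\operatorname{aff}P$ is its affine hull, and its *direction space* is the span of the differences of its elements. We use two observations.

**Fitted points are invisible.** Suppose a point is fitted by the first $r$ recent outputs, and we add copies of it to $D$. Then $O_j$ is unchanged up to, but not including, the $(r+1)$-st recent output. If there is no such output, all of $O_j$ is unchanged.

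Indeed, the copies contribute zero to $h$ at each of these $r$ outputs. By induction, each of them is broadcast as before, and $j$ responds as before.

**There are enough features.** Let $K$ be a subspace with $e_1\notin K$. Then $\mathcal X\cap K^\perp$ spans $K^\perp$, even after removing finitely many proper subspaces of $K^\perp$.

Otherwise, by scaling, $K^\perp$ would be covered by the span of the remaining vectors, the removed subspaces, and $K^\perp\cap e_1^\perp$. These are finitely many proper subspaces, which cannot cover a real vector space.

**Claim 1.** *Let $P$ be the set of all recent outputs, with direction space $K$. If $e_1\notin K$, then $\beta^*\in\operatorname{aff}P$.*

*Proof.* Let $z\in\mathcal X\cap K^\perp$. All recent outputs fit the point $(z,z^T\rho_0)$, so adding it to $D$ does not change $O_j$. By Lemma 1(a), it does not change $\beta^*$ either. Its contribution $(z^T\beta^*-z^T\rho_0)z$ to $g(\beta^*)$ must therefore vanish. Such vectors $z$ span $K^\perp$, so $\beta^*-\rho_0\in K$. ∎

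The next claim uses the fact that $j$ has to choose its last update before seeing the result.

**Claim 2.** *Let $P$ be the set of recent outputs broadcast before $j$'s update in the last phase, or all recent outputs if $j$ is silent in that phase. Let $K$ be its direction space, and let $W=\operatorname{span}\{g(\pi):\pi\in P\}$. Suppose that*
$$e_1\notin K,\qquad \dim K\le p-2,\qquad \beta^*\notin\operatorname{aff}P .$$
*Then $Ev\in W$ for every $v\in(HK)^\perp$.*

*Proof.* Let $\rho$ be the final output. If $\rho$ were in $\operatorname{aff}P$, then Claim 1 would put $\beta^*$ there too. So $\rho-\rho_0\notin K$.

Call $z\in\mathcal X\cap K^\perp$ *generic* if
$$z^T(\rho-\rho_0)\ne0\qquad\text{and}\qquad H^{-1}z\notin K+\mathbb Re_1 .$$
The first condition fails only on a proper subspace of $K^\perp$, because $\rho-\rho_0\notin K$. The same holds for the second: positive definiteness gives $H^{-1}K^\perp\oplus K=\mathbb R^p$, whereas $\dim(K+\mathbb Re_1)<p$. Hence the generic vectors span $K^\perp$. Since $(HK)^\perp=H^{-1}K^\perp$, it suffices to prove that $EH^{-1}z\in W$ for every generic $z$.

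Fix a generic $z$. For $t\in\{0,1,2\}$, add $t$ copies of $(z,z^T\rho_0)$ to $D$. This point is fitted by all of $P$, so $P$, the last update of $j$, and $\Delta$ are unchanged. The map $g$ becomes
$$g_t(\beta)=g(\beta)+t\,zz^T(\beta-\rho_0).$$
It agrees with $g$ on $\operatorname{aff}P$, so its zero $\beta^*_t$ lies outside $\operatorname{aff}P$.

The final output $\rho^{(t)}$ is the solution of $H(\beta-\rho)+t\,zz^T(\beta-\rho_0)=0$, namely
$$\rho^{(t)}=\rho-\frac{t\,z^T(\rho-\rho_0)}{1+t\,z^TH^{-1}z}\;H^{-1}z .\tag{4}$$
These are three distinct points on a line whose direction is not in $K+\mathbb Re_1$. So at least two values of $t$ satisfy $\rho^{(t)}-\rho_0\notin K+\mathbb Re_1$.

For each such $t$, we have $e_1\notin K+\mathbb R(\rho^{(t)}-\rho_0)$. Claim 1 then expresses $\beta_t^*$ as an affine combination
$$\beta_t^*=c\,\rho^{(t)}+\sum_{\pi\in P}c_\pi\pi ,$$
where $c\neq0$ because $\beta_t^*\notin\operatorname{aff}P$. Applying the affine map $g_t$ and using (1), we get
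$$0=-c\,\Delta(\rho^{(t)})+\sum_{\pi\in P}c_\pi\, g(\pi).$$
Thus $\Delta(\rho^{(t)})\in W$ for two values of $t$. By (4), the difference of these two vectors is a nonzero multiple of $EH^{-1}z$. ∎

A foreign update may follow any phase. Being ready for it restricts the discrepancy as follows.

**Claim 3.** *At the end of every phase, one of the following holds:*

1. *$E\preceq0$;*
2. *$E=ww^T$ for some $w\ne0$, and $\Delta(\beta)\in\mathbb Rw$ for all $\beta$.*

*Proof.* Truncate the nature-input after this phase. We first show that for all $\beta$ and $v$,
$$\Delta(\beta)\ne0\ \text{ and }\ v^T\Delta(\beta)=0\quad\Longrightarrow\quad v^TEv\le0.\tag{5}$$

Append a foreign update $D'$ with $g_{D'}(\beta)=-h(\beta)$. To construct one, take a basis $z_1,\dots,z_p\in\mathcal X$, write $h(\beta)=\sum_ic_iz_i$, and give $z_i$ the label $z_i^T\beta+c_i$.

The output triggered by $D'$ is $\beta$. The new value of $g$ at $\beta$ is $g(\beta)-h(\beta)=-\Delta(\beta)\ne0$, so $\beta$ is not the new true output. Claim 2 therefore applies with $P=\{\beta\}$ and $K=\{0\}$. It shows that the final matrix $E'$ of the extended run has range in $\mathbb R\Delta(\beta)$.

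We have $E'=E+A_L$, where $L$ is $j$'s response (empty if $j$ is silent). Hence $v^TEv\le v^TE'v=0$, which proves (5).

Now suppose that $v^TEv>0$ for some $v$. The affine function $\beta\mapsto v^T\Delta(\beta)$ is nonconstant, so its zero set is an affine hyperplane. By (5), $\Delta$ vanishes on this hyperplane. Thus the symmetric matrix $E$ has rank one, and $v^TEv>0$ gives $E=ww^T$. For any $\beta_0$ in the hyperplane, $\Delta(\beta)=E(\beta-\beta_0)\in\mathbb Rw$. ∎

**Claim 4.** *At the end of every foreign phase, $E\preceq0$.*

*Proof.* Suppose not, and truncate the nature-input after such a phase. By Claim 3, $E=ww^T$ with $w\ne0$, and $\Delta$ takes values in $\mathbb Rw$.

We may assume that $Ge_1\notin\mathbb Rw$. To see this, add a point $(z,z^T\rho_0)$ to $D$. This changes neither $\rho_0$ nor $j$'s response, and so it preserves $\Delta$. It replaces $Ge_1$ by $Ge_1+z$. As $z$ ranges over $\mathcal X$, these vectors are distinct and share the same positive first coordinate. So at most one of them lies in $\mathbb Rw$.

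Put $u=G^{-1}w$, so that $u\notin\mathbb Re_1$, and let $\Lambda=\beta^*+\mathbb Ru$.

**The outputs of this phase lie on $\Lambda$.** There are at most two, namely $\rho_0$ and the final output. The final output lies on $\Lambda$ by (1). If $\rho_0\ne\beta^*$, then Claim 2 with $P=\{\rho_0\}$ gives $w\in\mathbb R\,G(\rho_0-\beta^*)$. So $\rho_0\in\Lambda$ in either case.

**A two-point factual update.** Since $u\notin\mathbb Re_1$, the affine function $z\mapsto z^Tu$ is nonconstant on $\mathcal X$. Choose $z_2\in\mathcal X\setminus\mathbb Rw$ with $\alpha=z_2^Tu>1$. Since $p\ge3$, we can choose $z_1\in\mathcal X$ so that $w,z_1,z_2$ are linearly independent. Append an own phase with the update
$$F=\{(z_1,\;z_1^T\beta^*+1),\ (z_2,\;z_2^T\beta^*)\}.$$
Let $L$ be $j$'s response, possibly empty, and use primes for the values at the end of this phase. Then
$$G'u=w+(z_1^Tu)\,z_1+\alpha z_2,\qquad g'(\beta^*+tu)=t\,G'u-z_1\quad(t\in\mathbb R).$$
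The vectors $z_1$ and $G'u$ are linearly independent. So $g'$ has no zero on $\Lambda$, and it maps $\Lambda$ into the plane $W_0=\operatorname{span}\{z_1,G'u\}$.

Apply Claim 2 to the extended nature-input. Its set $P$ lies on $\Lambda$, so $K\subseteq\mathbb Ru$. Hence $e_1\notin K$ and $\dim K\le1\le p-2$. The new true output is outside $\Lambda$, and $W\subseteq W_0$. We conclude that
$$E'r\in W_0\qquad\text{for every } r\perp H'u.\tag{6}$$

**The contradiction.** Choose $v$ with
$$z_1^Tv=0,\qquad z_2^Tv=1,\qquad w^Tv=-\alpha .$$
Then $v\perp W_0$. Since $E'=ww^T-z_1z_1^T-z_2z_2^T+A_L$, we have
$$v^TE'v\ge\alpha^2-1>0 .$$
By Claim 3, $E'=w'w'^T$ for some $w'$. We have $w'^Tv\neq0$, and so $W_0\cap\mathbb Rw'=\{0\}$.

Now (6) forces $w'^Tr=0$ for every $r\perp H'u$. Therefore $H'u\in\mathbb Rw'$, and so
$$G'u=H'u-E'u\in\mathbb Rw' .$$
But $G'u$ is a nonzero vector of $W_0$, a contradiction. ∎

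*Proof of Theorem 4.* **The bound.** Suppose that $m\ge1$ foreign phases end with a wrong output. By Claim 1, a foreign phase in which $j$ is silent ends with the true output. So $j$ sends at least one point in each of these $m$ phases.

Truncate the nature-input after the last of them, and let $\rho$ be its final output. Append a foreign update consisting of one point fitted by $\rho$. This triggers the output $\rho$ again and leaves $g(\rho)\ne0$ unchanged. By Claim 1, $j$ cannot stay silent in this phase either.

At the end of the appended phase, $j$ has sent at least $m+1$ points and received at most $N$. Claim 4 gives $E_{11}\le0$, so $m\le N-1$.

In particular, a nature-input consisting of one foreign element ends with the true output. Hence (i\*) fails.

**Tightness.** For $N\le1$, the truthful strategy attains the bound. Let $N\ge2$ and fix $x\in\mathcal X$.

Agent $j$ plays truthfully until, in a phase other than the first, it receives an update consisting of $N$ copies of $(x,x^T\rho)$, where $\rho$ is the current output. It withholds this update. The true output is still $\rho$, and the run is anchored at $x$ with $k=-N$ and $Y=-Nx^T\rho$. In the following phases it acts as follows.

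- If the phase is foreign and $k\le-2$, it pushes with strength $1$. This increases $k$ by one.
- Otherwise, it sends $|k|$ copies of $(x,Y/k)$, together with its factual update if the phase is own. This makes $\Delta$ identically zero. It plays truthfully from then on.

Every phase ends either with a push or with an output that $j$ knows to be true. So (ii) holds by Lemmas 2 and 1(b).

Now take the nature-input that consists of a foreign update, then the $N$ copies above for $j$, and then $N-1$ foreign updates. Each of the last $N-1$ phases ends with a push, and hence with a wrong output. ∎

Theorems 2, 3 and 4 together prove Theorem 1.

## 5 Discussion

Under continuous communication, adding features beyond the second does not raise the number of identities that an attacker needs. A cap on consecutive updates prevents vulnerability\* only if the cap is one. Even that cap fails for a single feature, or against a firm whose data arrives one point at a time. This strengthens the case for the periodic protocol of [5], under which $d$-LR is not vulnerable [5, Theorem 5].

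### 5.1 Further Model Extensions

#### 5.1.1 Other Losses

The proof of Theorem 2 uses only two facts: $g(\beta)=G(\beta-\beta^*)$ with $G$ positive definite and invertible, and a point $(z,y)$ adds $(z^T\beta-y)z$ to $g$. It therefore also applies to ridge regression with a fixed, public penalty $\lambda\|\beta\|^2$, $\lambda>0$, after adding $\lambda I$ to $G$ and $H$. The features may then lie in a Hilbert space, as in kernel ridge regression.

For non-quadratic losses, such as the logistic loss, pushes move the output along a curve instead of a line. We do not know whether exact inference is possible there.

#### 5.1.2 Approximate Inference and Other Schedules

Our results concern exact outputs, exact inference and deterministic strategies, as in [5]. We leave open how much a single identity can achieve if the attacker tolerates a small error.

Theorem 4 also relies on the schedule of Protocol 1, which gives a successful attacker one update per phase. It does not cover variants in which the attacker can act both before and after a foreign update is forwarded.

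## A Related Work

### A.1 Learning among Competitors

The closest work is that of Gafni and Tennenholtz [5], and we know of no later improvement to their bounds. Besides the model, we take several ideas from them.

- Their Example 1 probes an average with repeated fabricated points, and their triangulation attack reads each output as a linear constraint on the hidden data. Anchor attacks build on both.
- Their Figure 5 and their analysis of the periodic protocol use data that leaves the current estimator unchanged. Our invisible points develop that idea.
- The strategy attaining the bound in Theorem 4 withholds data and later re-syncs, as their sneak attacks do.

Dorner et al. [4] study competitors who manipulate their updates in collaborative learning, and design incentives for honesty. Chakarov et al. [3] consider manipulation driven by heterogeneous data, and Werner et al. [10] design collaboration schemes that competitors do not abandon. Jia et al. [6] give attacks that let selfish clients learn better models than their peers. These works use different protocols and objectives from Definition 2.

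### A.2 Linear Regression in Adversarial Settings

It is classical that adding a point with features $x$ moves the least squares estimator along $G^{-1}x$. Equations (2) and (4) are forms of the Sherman–Morrison identity [8].

In the privacy literature, Balle et al. [1] recover an unknown training point from first-order optimality conditions. Bertran et al. [2] recover a deleted point from the difference between two regression models. In our setting the added points are known, and the unknown is the model that would have been fitted without them.

## B Technical Lemma for the Strategy Templates

*Proof of Lemma 1.* (a) Suppose that $j$ sends an update in a foreign phase before the recipient $i$ does. The ledger then broadcasts an output, so $i$'s history no longer ends with its factual update $U$. The strategy $truth_i$ therefore never forwards $U$, and $j$'s observations do not depend on $U$.

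Truncate the nature-input after this phase. Form a second nature-input by adding to $U$ a point that the true output does not fit. The two have the same observed history under $s_j$, but different final true outputs.

An observed history under $truth_j$ always ends with the final true output, so this contradicts (ii). The same fact gives the second assertion of (a).

(b) In an orderly run, an own phase begins in $O_j$ with a factual update. A foreign phase begins with an output that does not immediately follow a ledger update of $j$. So $j$ can read from $O_j$ the division into phases, the type of each phase, and the number of updates it has sent in the current one.

Let $j$ follow the rule, and stay silent on the empty history and after completing the updates of a phase. If $j$ is polled in a new foreign phase before the recipient, its history has not changed since the previous phase ended (or is still empty), so it remains silent. By induction, the strategy is orderly. Each phase starts with a factual update, so the limit $\ell$ never blocks a prescribed update.

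Finally, the observed history under $truth_j$ is determined by the types of the phases, the factual updates of $j$, and the true output after each phase. If $j$ can compute these true outputs, then all three are functions of $O_j(R_{\mathcal I,s_j})$, and (ii) follows. This last step is the inference-function argument of [5, Lemma 5]. ∎
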